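# Optimal localization intervals for regularized weighted Chebyshev support estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regularized weighted Chebyshev support estimators minimize the supremum of a bias-plus-variance objective over Poisson rates $\lambda\ge n/k$, where $n$ is the sample size and $1/k$ bounds the nonzero probabilities from below. For degree $L=\lfloor0.558\log k\rfloor$, Rana, Chien, Peng and Milenkovic showed that rates beyond $\max\{n/k,6.5L\}$ may be discarded for every coefficient vector. We study the shortest interval with this property. First, we find the exact threshold that replaces $6.5L$ uniformly in $n$. At the above degree it is below $4.236L$ whenever $L\ge1$. Second, for $L=\lfloor c\log k\rfloor$ with fixed $c>0$, we show that the optimal right endpoint, divided by $L$, converges when $k\to\infty$ and $n/(kL)$ has a finite limit. The limiting value is determined by a planar obstacle problem. In the small-sample regime $n=o(k\log k)$ we evaluate it explicitly. It equals the Mhaskar–Saff constant $2$ if $c\le1/(2\log3)$. For larger $c$ it is strictly smaller and is given by a theta function. For $c=0.558$ it lies between $1.92$ and $1.93$.

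**Index Terms**—Small-sample support estimation, Weighted Chebyshev approximation, Restricted range inequalities, Obstacle problems, Theta functions.

## 1 INTRODUCTION

A small sample from a large population misses many of the symbols that occur in it. Counting the observed symbols therefore underestimates the support, whether the symbols are species, words or mutated sites of a viral genome. Wu and Yang [4] obtained a correction of optimal order from Chebyshev polynomials. The regularized weighted Chebyshev (RWC) estimator [1], [2], [3] instead chooses its coefficients by minimizing a bound on the bias and the variance together. This requires solving a semi-infinite program with one constraint for each Poisson rate.

The program is made tractable by a localization theorem [1, Theorem 2.1]. For $L=\lfloor0.558\log k\rfloor$ and any coefficients, the supremum of the objective is attained in $[n/k,6.5L]$, or at $n/k$ if this interval is empty. Without the variance term, the question of where the supremum is attained belongs to the theory of Mhaskar and Saff [5], [6], and the asymptotically optimal interval has length $2L$. Chien and Milenkovic [2] raised the problem of extending this theory to the regularized objective. We are not aware of a published improvement of the constant $6.5$.

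This paper makes two contributions. First, we find the smallest number that can replace $6.5L$ simultaneously for all $n$. The result is exact for every $L\ge1$ and every $k$.

Second, we find the asymptotically optimal endpoint for each limiting value of $n/(kL)$, with $L=\lfloor c\log k\rfloor$. The answer is not always the Mhaskar–Saff endpoint. In the regime $n=o(k\log k)$ there is a transition at $c=1/(2\log3)\approx0.455$, beyond which the regularizer *shortens* the interval. The recommended value $c=0.558$ lies beyond the transition, and its optimal constant is about $1.927$.

Optimality throughout refers to intervals that work for all coefficient vectors, as in [1]. We do not claim that the minimizing vector alone needs the whole interval. For intermediate values of $n/(kL)$, our answer is a variational characterization rather than a closed formula.

Several of our tools are borrowed. We use the weighted extremal functions of Siciak [7], [8], [9]. Comparing a generating function on nested discs is a method used in population recovery and species estimation [10], [11]. The appearance of a normal derivative as a sharp constant is familiar from Bernstein-type inequalities [12].

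The Methods Section formulates the problem and states the theorems. The Results and Discussion Section evaluates the constants. Proofs are given in the Supplement.

## 2 METHODS

### 2.1 The localization problem

Let $Poly(L)=\{\mathbf a\in\mathbb R^{L+1}:a_0=-1\}$, and write
$$
\pi_l(\lambda)=\frac{e^{-\lambda}\lambda^l}{l!},\qquad f_l=a_l\,l!,\qquad P(\lambda)=\sum_{l=0}^La_l\lambda^l .
$$
The RWC objective is
$$
g(\mathbf a,\lambda)=F(\lambda)^2+\frac{W(\lambda)}k,\qquad
F=e^{-\lambda}P=\sum_{l=0}^Lf_l\pi_l,\qquad W=\sum_{l=0}^Lf_l^2\pi_l .
$$
Under Poisson sampling, its supremum over $\lambda\in[n/k,n]$ bounds the normalized squared error of the estimator with coefficients $\mathbf a$ [1].

We treat $r=n/k\ge0$ as a real parameter and define the *localization endpoint*
$$
B(L,k,r)=\min\Big\{b\ge r:\ \sup_{\lambda\ge r}g(\mathbf a,\lambda)=\max_{r\le\lambda\le b}g(\mathbf a,\lambda)\ \text{ for all }\mathbf a\in Poly(L)\Big\}.
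$$
Both sides of the equality are continuous and homogeneous of degree two in $\mathbf a$. Hence $B$ is unchanged if $\mathbf a$ ranges over all of $\mathbb R^{L+1}$, and we use this freely.

The upper limit $n$ used in [1] plays no role. Upper bounds on $B$ localize the supremum over $[r,n]$, and lower bounds apply to it whenever $n\ge B$.

When $L=\lfloor c\log k\rfloor$, we put $A=1/(2c)$, so that
$$
e^{2AL}\le k<e^{2A(L+1)}.\tag{1}
$$

### 2.2 The exact uniform threshold

For $\lambda>L$, let
$$
S_j(\lambda)=\sum_{l=0}^L(\lambda-l)^j\pi_l(\lambda),\qquad
\Delta_L(\lambda)=\sqrt{S_1S_{-1}}-S_0,
$$
and let $\lambda^*=\sup\{\lambda>L:k\Delta_L(\lambda)>1\}$.

**Theorem 2.1.** *For every $L\ge1$ and $k>0$, we have $L<\lambda^*<\infty$ and*
$$
B(L,k,r)\le\max\{r,\lambda^*\}\quad\text{for all }r\ge0 .
$$
*No smaller number can replace $\lambda^*$.*

*If $L=\lfloor c\log k\rfloor$ with fixed $c>0$, then $\lambda^*/L\to\gamma$ as $k\to\infty$, where $\gamma>1$ solves $\gamma-1-\log\gamma=2A$. For $c=0.558$, we have $4.235<\gamma<4.236$, and $\lambda^*\le\gamma L$ for every $k$ with $L\ge1$.*

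### 2.3 The optimal endpoint at a given sample size

The threshold $\lambda^*$ has to serve all sample sizes at once. To treat a given sample size, fix $\rho\ge0$ and define
$$
\psi_\rho(t)=\frac\rho2+\int_0^t\min\Big\{\frac x\rho,\,1,\,\frac1x\Big\}dx,
$$
where $x/\rho$ is omitted if $\rho=0$. Call a subharmonic function $u$ on $\mathbb C$ *admissible* if
$$
u(z)\le A+\psi_\rho(|z|)\quad(z\in\mathbb C),\qquad u(x)\le x\quad(x\ge\rho).\tag{2}
$$
The first constraint comes from the variance and the second from the bias. Let $U$ be the pointwise supremum of the admissible functions, and set
$$
\beta(\rho,A)=\sup\big(\{\rho\}\cup\{x\ge\rho:U(x)=x\}\big).
$$

**Theorem 2.2.** *Fix $c>0$ and $\rho\in[0,\infty)$, and let $L=\lfloor c\log k\rfloor$. If $k\to\infty$ and $r/L\to\rho$, then*
$$
B(L,k,r)/L\to\beta(\rho,A).
$$

### 2.4 The small-sample constant

The regime $n=o(k\log k)$ corresponds to $\rho=0$. For $0<q<1$, put $h=\frac12\log(1/q)$ and
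$$
T(\xi)=\coth\xi-4\sum_{m\ge1}\frac{q^m}{1-q^m}\sinh2m\xi\qquad(|\operatorname{Re}\xi|<h).
$$
The equation $T(\xi_0)=2$ has a unique solution $\xi_0\in(0,h/2)$, as shown in Section S5. Define
$$
\beta_q=-\frac{T''(\xi_0)}{2T'(\xi_0)},\qquad A_q=2\xi_0-(2-\beta_q)h.\tag{3}
$$

**Theorem 2.3.** *Fix $c>0$, let $L=\lfloor c\log k\rfloor$, and write $\beta_0=\beta(0,A)$.*

*(a) If $c\le1/(2\log3)$, then $\beta_0=2$.*

*(b) If $c>1/(2\log3)$, there is a $q\in(0,1)$ with $A_q=A$. For any such $q$, we have $\beta_0=\beta_q<2$.*

*(c) There is a constant $C=C(c)$ such that, for all $r\ge0$ and all $k$ with $L\ge2$,*
$$
B(L,k,r)\le r+\beta_0L+CL^{1/3}(\log L)^{2/3}.
$$

**Remark.** Without regularization, the Mhaskar–Saff length for $e^{-\lambda}$ on a half-line is $2L$. This follows from the Gaussian case of [5] by substituting $\lambda=r+x^2$. The value $\pi L/2$ quoted in [1], [2], [3] belongs to the two-sided weight $e^{-|x|}$. Part (b) reflects the size of the coefficients: a polynomial whose weighted maximum lies near $2L$ has a variance term that overwhelms its bias term.

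## 3 RESULTS AND DISCUSSION

We evaluate (3) for $c=0.558$, where $A=0.89605\ldots$. Put $X=e^{2\xi_0}$ and $c_m=q^m/(1-q^m)$. Then
$$
\frac{X+1}{X-1}-2\sum_{m\ge1} c_m(X^m-X^{-m})=2,
$$
$$
\beta_q=\frac{X(X+1)(X-1)^{-3}-\sum_m m^2c_m(X^m-X^{-m})}{X(X-1)^{-2}+\sum_m mc_m(X^m+X^{-m})}.
$$
For the entries of Table 1, the terms with $m>5$ contribute less than $10^{-6}$ to each sum.

TABLE 1: Values of the parametrization (3).

| $q$ | $X$ | $\beta_q$ | $A_q$ |
|---|---|---|---|
| 0.010 | 2.8988 | 1.9337 | 0.9117 |
| 0.011 | 2.8892 | 1.9276 | 0.8977 |
| 0.012 | 2.8798 | 1.9215 | 0.8842 |

By its definition, $\beta(0,A)$ is nondecreasing in $A$. The last two rows therefore give
$$
1.92<\beta_0<1.93,
$$
and interpolation gives $\beta_0\approx1.927$. Combining Theorems 2.1 and 2.3, for $c=0.558$, all sufficiently large $k$ and all $n$,
$$
B(L,k,n/k)\le\min\Big\{\frac nk+1.93L,\ \max\Big\{\frac nk,\,4.236L\Big\}\Big\}.
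$$

TABLE 2: Right endpoints for $c=0.558$. The last column is asymptotic as $k\to\infty$.

| Regime | Endpoint in [1] | Optimal endpoint |
|---|---|---|
| Uniform in $n$ | $\max\{r,6.5L\}$ | $\max\{r,\lambda^*\}$, with $\lambda^*\sim\gamma L$ and $\gamma\approx4.236$ |
| $r/L\to\rho<\infty$ | $\max\{r,6.5L\}$ | $(\beta(\rho,A)+o(1))L$ |
| $n=o(k\log k)$ | $6.5L$ | $(\beta_0+o(1))L$, with $\beta_0\approx1.927$ |

In the small-sample regime, about $70\%$ of the interval used in [1] can thus be removed for large $k$. Neither the value nor the minimizer of the semi-infinite program changes.

## CONCLUSION

We found the exact uniform threshold in the RWC localization theorem and, for logarithmic degree, the asymptotically optimal endpoint at each limiting value of $n/(kL)$. For $n=o(k\log k)$, the endpoint has an explicit formula, and it falls below the Mhaskar–Saff value exactly when $c>1/(2\log3)$. An explicit formula for $\beta(\rho,A)$ when $0<\rho<\gamma$ remains to be found.

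## REFERENCES

[1] V. Rana, E. Chien, J. Peng, and O. Milenkovic, "Small-sample estimation of the mutational support and distribution of SARS-CoV-2," *IEEE/ACM Trans. Comput. Biol. Bioinform.*, vol. 20, 2023.

[2] I. Chien and O. Milenkovic, "Regularized weighted Chebyshev approximations for support estimation," arXiv:1901.07506.

[3] E. Chien, O. Milenkovic, and A. Nedich, "Support estimation with sampling artifacts and errors," arXiv:2006.07999.

[4] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, pp. 857–883, 2019.

[5] H. N. Mhaskar and E. B. Saff, "Extremal problems for polynomials with exponential weights," *Trans. Amer. Math. Soc.*, vol. 285, pp. 203–234, 1984.

[6] H. N. Mhaskar and E. B. Saff, "Where does the sup norm of a weighted polynomial live?" *Constr. Approx.*, vol. 1, pp. 71–91, 1985.

[7] J. Siciak, "Extremal plurisubharmonic functions in $\mathbb C^N$," *Ann. Polon. Math.*, vol. 39, pp. 175–211, 1981.

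[8] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Appendix B by T. Bloom. Springer, 1997.

[9] T. Bloom, "Weighted polynomials and weighted pluripotential theory," arXiv:math/0610330.

[10] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," arXiv:1302.1515.

[11] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[12] S. Kalmykov, B. Nagy, and V. Totik, "Bernstein- and Markov-type inequalities," arXiv:2104.02348.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.

[14] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*. Amer. Math. Soc., 1990.

## SUPPLEMENT

### S1 Proof of Theorem 2.1

Fix $\lambda>L$ and put $d_l=1-l/\lambda>0$, so that $\pi_l'=-d_l\pi_l$. Define vectors by
$$
x_l=f_l\sqrt{\pi_ld_l},\qquad u_l=\sqrt{\pi_l/d_l},\qquad v_l=\sqrt{\pi_ld_l}.
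$$
Then
$$
\partial_\lambda g=-2\langle u,x\rangle\langle v,x\rangle-|x|^2/k .
$$
The largest eigenvalue of $-(uv^T+vu^T)$ is $|u||v|-\langle u,v\rangle=\Delta_L(\lambda)$. Consequently,
$$
\partial_\lambda g(\mathbf a,\lambda)\le0\text{ for all }\mathbf a\iff k\Delta_L(\lambda)\le1 .\tag{4}
$$

As $\lambda\downarrow L$, the sum $S_{-1}$ diverges and $S_1$ has a positive limit. Hence $\lambda^*>L$. For $\lambda=yL$ with $y>1$, put $I(y)=y-1-\log y$. The bounds $S_1\le\lambda S_0$ and $S_{-1}\le S_0/(\lambda-L)$, together with the Chernoff bound $S_0\le e^{-LI(y)}$, give
$$
\Delta_L(yL)\le\Big(\sqrt{y/(y-1)}-1\Big)e^{-LI(y)}.\tag{5}
$$
Hence $\lambda^*<\infty$.

By (4), every $g(\mathbf a,\cdot)$ is nonincreasing on $[\lambda^*,\infty)$, which proves the upper bound. Given $\lambda'<\lambda^*$, choose $r>\max\{\lambda',L\}$ with $k\Delta_L(r)>1$. By (4), some $g(\mathbf a,\cdot)$ has a positive derivative at $r$. Thus $B(L,k,r)>r=\max\{r,\lambda'\}$, which proves optimality.

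Now let $L=\lfloor c\log k\rfloor$. Equations (1) and (5) give $\limsup\lambda^*/L\le\gamma$. Conversely, for fixed $y\in(1,\gamma)$ and $\lambda=yL$,
$$
S_1S_{-1}-S_0^2=\sum_{i<j}\frac{\pi_i\pi_j(j-i)^2}{(\lambda-i)(\lambda-j)}\ge\frac{\pi_{L-1}\pi_L}{\lambda^2}.
$$
Also $\sqrt{S_1S_{-1}}+S_0=O(L\pi_L)$ and $\pi_{L-1}=\pi_L/y$. Stirling's formula yields $\Delta_L(yL)\ge e^{-LI(y)-o(L)}$, so $k\Delta_L(yL)\to\infty$. Hence $\lambda^*/L\to\gamma$.

For $c=0.558$, direct evaluation gives $I(4.235)<2A<I(4.236)$ and $e^{2A}<6.01$. For $y\ge\gamma$, (1) and (5) then give $k\Delta_L(yL)<6.01\cdot0.146<1$. Thus $\lambda^*\le\gamma L$. ∎

### S2 Three lemmas

**Lemma S1.** *Suppose that $\sup_{\lambda\ge r}g=1$, that $b\ge\max\{r,L\}+1$, and that $F(\lambda)^2<1/(4L+4)$ for all $\lambda\ge b$. Then the supremum is attained in $[r,b]$.*

*Proof.* Let $\lambda_0=\max\{r,L\}$. For $l\le L$ and $\lambda\ge b$,
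$$
\frac{\pi_l(\lambda)}{\pi_l(\lambda_0)}\le\exp\Big(-\int_L^{L+1}\Big(1-\frac Lt\Big)dt\Big)\le e^{-1/(2L+2)}\le1-\frac1{4L+4}.
$$
Since $W(\lambda_0)\le k$, we get $g<1$ on $[b,\infty)$. The supremum is attained because $g\to0$ at infinity. ∎

The next lemma converts the variance term into the first constraint in (2). Set
$$
N(P)=\sup_{z\in\mathbb C}|P(Lz)|\,e^{-L(A+\psi_\rho(|z|))}.
$$

**Lemma S2.** *Under the assumptions of Theorem 2.2, uniformly over nonzero real polynomials of degree at most $L$,*
$$
\sup_{\lambda\ge r}W(\lambda)/k=N(P)^2e^{o(L)}.
$$

*Proof.* For $0\le\theta\le1$, let
$$
\varphi_\rho(\theta)=\tfrac12\big[\theta\log\theta-\theta+\theta\log\max\{\rho,\theta\}-\max\{\rho,\theta\}\big],
$$
with $\varphi_\rho(0)=-\rho/2$. This function is jointly continuous in $(\rho,\theta)$. Its derivative in $\theta$ is $\frac12\log(\theta\max\{\rho,\theta\})$, so it is convex in $\theta$.

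The maximum of $\theta\log t-\varphi_\rho(\theta)$ is attained at $\theta=\min\{t^2/\rho,t,1\}=t\psi_\rho'(t)$, and it tends to $\rho/2$ as $t\downarrow0$. Integration in $t$ and convex duality give
$$
\psi_\rho(t)=\max_{0\le\theta\le1}[\theta\log t-\varphi_\rho(\theta)],\qquad
\inf_{t>0}[\psi_\rho(t)-\theta\log t]=-\varphi_\rho(\theta).\tag{6}
$$

Write $P(Lz)=\sum p_lz^l$ and $M=\max_l|p_l|e^{L(\varphi_\rho(l/L)-A)}$. Cauchy's estimate and the second identity in (6) give $M\le N(P)$. The triangle inequality and the first identity give $N(P)\le(L+1)M$.

On $[r,\infty)$, the $l$-th term of $W/k$ is largest at $\lambda=\max\{r,l\}$. By (1) and Stirling's formula, its value there is
$$
p_l^2\,e^{2L(\varphi_\rho(l/L)-A)+o(L)},
$$
uniformly in $l$. There are $L+1$ terms, all nonnegative, so $\sup W/k=M^2e^{o(L)}$. ∎

The third lemma is a special case of Siciak's theorem [7]; see also [8, Appendix B] and [9, (1.12)–(1.15)].

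**Lemma S3.** *Let $K$ be a closed disc centered at $0$. Let $Q\ge0$ be bounded and lower semicontinuous on $K$, with $Q(\bar z)=Q(z)$. Suppose that $u$ is subharmonic on $\mathbb C$, that $u\le\log^+|z|+O(1)$, and that $u\le Q$ on $K$. If $x$ is real and $\eta<u(x)$, then there are $m\ge1$ and a real polynomial $p$ of degree at most $m$ such that*
$$
|p|\le e^{mQ}\text{ on }K,\qquad |p(x)|>e^{m\eta}.
$$

The cited theorem provides a complex polynomial. Replacing it by $p(z)\overline{p(\bar z)}$ and doubling $m$ makes it real.

### S3 Proof of Theorem 2.2

Write $\psi=\psi_\rho$ and $\beta=\beta(\rho,A)$. The function $\psi$ is nonnegative and $1$-Lipschitz. It equals $\log t$ plus a constant for $t\ge R:=\max\{1,\sqrt\rho\}$. In particular, $\beta$ is finite.

If $u$ is admissible and $s\ge0$, then $u(z+s)-s$ is admissible. Therefore
$$
x\mapsto U(x)-x\ \text{ is nonincreasing on }\mathbb R.\tag{7}
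$$
It follows that $U(x)=x$ on $[\rho,\beta)$ and $U(x)<x$ for $x>\beta$. If $\rho\le1$, then $1+\log|z|$ is admissible by (6), so $U(1)=1$. Thus $\beta\ge\max\{1,\rho\}$ in all cases.

*Upper bound.* Fix $b>b'>\beta$. Let $\mathbf a\ne0$ be normalized so that $\sup_{\lambda\ge r}g=1$, and put $s=|r/L-\rho|$. We have $|P(\lambda)|\le e^\lambda$ for $\lambda\ge r$, and Lemma S2 gives $N(P)\le e^{o(L)}$. Hence there are $\varepsilon_k\to0$, independent of $\mathbf a$, such that
$$
L^{-1}\log|P(L(z+s))|-s-\varepsilon_k
$$
is admissible. For large $k$ and all $x\ge b$, (7) gives
$$
L^{-1}\log|F(Lx)|\le U(x-s)-(x-s)+\varepsilon_k\le U(b')-b'+\varepsilon_k .
$$
The right side tends to a negative number. Lemma S1 now gives $B\le bL$ for large $k$.

*Lower bound.* For $P(\lambda)=\lambda^L$, the objective is strictly increasing on $[0,L]$. Hence $B\ge\max\{r,L\}$, which suffices if $\beta=\max\{1,\rho\}$.

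Otherwise, fix $b$ with $\max\{1,\rho\}<b<\beta$. Define $U_b$ in the same way as $U$, but impose the second constraint in (2) only on $[\rho,b]$. We claim that
$$
U_b(x_0)>x_0\quad\text{for some }x_0>b.\tag{8}
$$

If (8) fails, every competitor for $U_b$ is admissible, and so $U_b=U$. Consider the open set $O=\{|z|>R\}\setminus[\rho,b]$, on which $A+\psi(|z|)$ is harmonic. The competitors for $U_b$ are closed under maxima and under Poisson modification on closed discs in $O$. By Perron's theorem, $U_b$ is harmonic on $O$. In particular, it is real analytic on $(b,\infty)$. It equals $x$ on $(b,\beta)$, and hence on all of $(b,\infty)$. This contradicts its logarithmic growth and proves (8).

Choose a competitor $u$ for $U_b$ and a number $\eta$ with $x_0<\eta<u(x_0)$. Apply Lemma S3 on $K=\{|z|\le b\}$, with $Q(x)=\min\{x,A+\psi(x)\}$ on $[\rho,b]$ and $Q(z)=A+\psi(|z|)$ elsewhere. For the resulting $p$, the maximum principle applied to $p(z)/z^m$ outside $K$ shows that $|p(z)|\le e^{m(A+\psi(|z|))}$ on all of $\mathbb C$.

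Define $P(Lz)=p(z)^{\lfloor L/m\rfloor}$. Then $N(P)\le1$. Since $p$ is fixed and $r/L\to\rho$, we also have $|F|\le e^{o(L)}$ on $[r,bL]$. By Lemma S2,
$$
\max_{[r,bL]}g\le e^{o(L)},\qquad\text{whereas}\qquad g(\mathbf a,Lx_0)\ge e^{2L(\eta-x_0)-O(1)}.
$$
Thus $B>bL$ for large $k$. Letting $b\uparrow\beta$ completes the proof. ∎

### S4 Reduction to two tangent discs

The Laplace transform of $\pi_l$ is $w^{l+1}$, where $w=1/(1+s)$. In this variable, the variance constrains a polynomial on the unit disc, and the bias constrains it on
$$
D=\{|w-\tfrac12|\le\tfrac12\},
$$
the image of $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$.

We call a continuous subharmonic function $V$ on $\mathbb C$ a *potential of level $A>0$ and slope $\sigma$* if there is a compact, possibly empty, subset $\Gamma$ of the unit circle, with $1\notin\Gamma$, such that the following hold.

- **(V1)** $V=0$ on $D$, $V=A$ on $\Gamma$, and $V\le A$ on the closed unit disc.
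- **(V2)** $V$ is harmonic off $D\cup\Gamma$, and $V(w)-\log|w|$ is bounded near infinity.
- **(V3)** With $v(s)=V(1/(1+s))$, the derivative $\nu(\tau)=\lim_{\delta\downarrow0}v(-\delta+i\tau)/\delta$ satisfies $\nu(\tau)\le\nu(0)=\sigma$ for all real $\tau$.

**Proposition S4.** *If such a potential exists, then $\beta(0,A)=\sigma$, and the bound in Theorem 2.3(c) holds.*

*Proof.* Since $\Gamma$ is disjoint from $D$, Schwarz reflection extends $v$ from the left half-plane harmonically across $i\mathbb R\cup\{\infty\}$. The extension is odd in $\operatorname{Re}s$, and its derivatives are bounded on a strip around $i\mathbb R$. Therefore, uniformly in $\tau$,
$$
v(-\delta+i\tau)=\nu(\tau)\delta+O(\delta^3),\qquad v(s)=O(1/|s|)\ \text{ as }s\to\infty.\tag{9}
$$
The minimum principle gives $V\ge\log|w|$ off $D\cup\Gamma$. Hence $v(-\delta)\ge-\log(1-\delta)$, and $\sigma\ge1$.

*Upper bound.* Constants below depend only on $A$ and $V$. Let $r\ge0$ be arbitrary, and normalize $\sup_{\lambda\ge r}g=1$. Put
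$$
\tilde f_j=\sum_i\pi_i(r)f_{i+j},
$$
with $f_l=0$ for $l>L$. Additivity of Poisson variables and Jensen's inequality give, for $\mu\ge0$,
$$
\tilde F(\mu):=F(r+\mu)=\sum_{j=0}^L\tilde f_j\pi_j(\mu),\qquad
\sum_{j=0}^L\tilde f_j^2\pi_j(\mu)\le W(r+\mu)\le k .
$$
Taking $\mu=j$ and using $\pi_j(j)\ge1/(e\sqrt L)$, we obtain $\tilde f_j^2\le ek\sqrt L$.

Let $H(w)=\sum_j\tilde f_jw^{j+1}$. By (1), $|H|\le L^{C_1}e^{AL}$ on the unit circle. Since $\sum_{j\le L}\pi_j(\mu)\le2^Le^{-\mu/2}$, we also have
$$
|\tilde F(\mu)|\le\min\big\{1,\ 2^Le^{-\mu/2}\max_j|\tilde f_j|\big\}.
$$
Thus $\int_0^\infty|\tilde F|=O(L)$. As $H(1/(1+s))$ is the Laplace transform of $\tilde F$, it follows that $|H|=O(L)$ on $D$. The maximum principle for $\log|H|-(L+1)V$ off $D\cup\Gamma$ now yields
$$
|H(w)|\le L^{C_2}e^{(L+1)V(w)}\qquad(w\in\mathbb C).\tag{10}
$$

For small $\delta>0$, let $\mathcal C$ be the boundary of $\{\operatorname{Re}s\le-\delta,\ |s|\le C_3/\delta\}$. By (9) and (V3), we can fix $C_3$ so that $v\le\sigma\delta+O(\delta^3)$ on $\mathcal C$. The residue at $s=-1$ gives
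$$
\tilde F(\mu)=\frac1{2\pi i}\oint_{\mathcal C}H\Big(\frac1{1+s}\Big)e^{s\mu}\,ds .
$$
Take $\delta=(\log L/L)^{1/3}$, with $L$ large. Then (10) gives
$$
|F(r+\mu)|\le L^{C_4}e^{-\delta(\mu-\sigma L)}.
$$
This is at most $1/L$ once $\mu\ge\sigma L+(C_4+1)L^{1/3}(\log L)^{2/3}$. Since $\sigma\ge1$, Lemma S1 applies for large $L$, and
$$
B(L,k,r)\le r+\sigma L+CL^{1/3}(\log L)^{2/3}.\tag{11}
$$
For the remaining finitely many $L\ge2$, the parameter $k$ is bounded, and Theorem 2.1 gives (11) after enlarging $C$. Taking $r=0$ in (11) and using Theorem 2.2, we get $\beta(0,A)\le\sigma$.

*Lower bound.* Let $U$ correspond to $\rho=0$, and fix $b>\beta(0,A)$. By (7) and the logarithmic growth of $U$, there is a $\kappa\in(0,1)$ with
$$
U(x)-x\le-\kappa x\qquad(x\ge b).\tag{12}
$$
Fix $\delta\in(0,\kappa)$ and $\eta<v(-\delta)$, and put $w_0=1/(1-\delta)$.

Apply Lemma S3 to $V$ on the unit disc, with $Q=0$ on $D$ and $Q=A$ elsewhere. The polynomial $G=p^{\lfloor L/m\rfloor}=\sum_{l\le L}f_lw^l$ satisfies
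$$
|G|\le1\text{ on }D,\qquad |G|\le e^{AL}\text{ on }|w|\le1,\qquad |G(w_0)|\ge e^{\eta L-O(1)}.
$$
Use its coefficients $f_l$ to define $F$ and $P$.

Write $G=\sum_{j\le L}e_j(1-2w)^j$. Cauchy's estimate on $D$ gives $|e_j|\le1$. The linear map $w^l\mapsto\pi_l$ sends $(1-2w)^j$ to $e^{-\lambda}\mathcal L_j(2\lambda)$, where $\mathcal L_j$ is the Laguerre polynomial. This function has modulus at most $1$ on $[0,\infty)$ [13, (7.21.3)]. Hence $|F|\le L+1$ there.

Cauchy's estimate on the unit disc gives $|f_l|\le e^{AL}$. Using $l!\ge(l/e)^l$ and (6), we get $N(P)\le L+1$. Therefore $L^{-1}\log(|P(Lz)|/(L+1))$ is admissible, and
$$
|F(Lx)|\le(L+1)e^{L(U(x)-x)}\qquad(x\ge0).
$$
Together with (12), this gives
$$
|w_0G(w_0)|=\Big|\int_0^\infty F(\lambda)e^{\delta\lambda}d\lambda\Big|
\le L(L+1)\Big(be^{\delta bL}+\frac1{L(\kappa-\delta)}\Big).
$$
Letting $L\to\infty$ yields $\eta\le\delta b$, and hence $v(-\delta)\le\delta b$. Letting $\delta\downarrow0$ yields $\sigma\le b$. Thus $\sigma\le\beta(0,A)$. ∎

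### S5 Proof of Theorem 2.3

By Proposition S4, it remains to construct the potentials.

If $A\ge\log3$, take $V=\log^+|2w-1|$ and $\Gamma=\emptyset$. Then $V\le\log3$ on the unit disc, and $\nu(\tau)=2/(1+\tau^2)$. The slope is $2$, which proves (a), and also (c) in this case.

We now fix $q\in(0,1)$ and construct a potential of level $A_q$ and slope $\beta_q$. The facts used about theta functions and $\wp$ are classical [14].

*Step 1: a conformal map.* Let
$$
\Theta(\xi)=\sum_{j\ge0}(-1)^jq^{(2j+1)^2/8}\sinh((2j+1)\xi)
=q^{1/8}\sinh\xi\prod_{m\ge1}(1-q^m)(1-q^me^{2\xi})(1-q^me^{-2\xi}).
$$
This function is odd, is real on $\mathbb R$, and has simple zeros exactly on $h\mathbb Z+i\pi\mathbb Z$. It satisfies
$$
\Theta(\xi+i\pi)=-\Theta(\xi),\qquad\Theta(\xi+h)=-e^{h+2\xi}\Theta(\xi).\tag{13}
$$
The product formula gives $T=\Theta'/\Theta$. Thus $T$ is odd, has period $i\pi$, and satisfies $T(\xi+h)=T(\xi)+2$. Moreover, $T'=\text{const}-\wp$, where $\wp$ has periods $h$ and $i\pi$.

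Consider the rectangle $\mathcal R=\{0<\operatorname{Re}\xi<h/2,\ 0<\operatorname{Im}\xi<\pi/2\}$. By the mapping properties of $\wp$, we have $\operatorname{Im}T'>0$ in $\mathcal R$. Also, $T'$ is real and increases strictly from $-\infty$ to $+\infty$ along the path
$$
0\to h/2\to h/2+i\pi/2\to i\pi/2\to0 .
$$

The symmetries of $T$ show that it is real on the horizontal sides, purely imaginary on the left side, and has real part $1$ on the right side. It equals $1$ at both ends of the right side, so the unique zero of $T'$ on the path lies inside that side. Along the path, $T$ therefore does the following:

1. It decreases from $+\infty$ to $1$.
2. It moves vertically to a point $1-i\ell$, with $\ell>0$, and returns to $1$.
3. It decreases from $1$ to $0$.
4. It moves from $0$ to $-i\infty$.

By the argument principle, $T$ maps $\mathcal R$ conformally onto the fourth quadrant slit along $[1,1-i\ell]$. By reflection, $t=T(\xi)$ maps the cylinder $\{0<\operatorname{Re}\xi<h/2\}/i\pi\mathbb Z$ conformally onto
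$$
\Omega=\{\operatorname{Re}t>0\}\setminus J,\qquad J=[1-i\ell,1+i\ell].
$$
In particular, $\xi_0$ exists and is unique. Since $T'(\xi_0)<0$ and $T''(\xi_0)>0$, we have $\beta_q>0$.

*Step 2: two inequalities.* The series for $\Theta$ gives $\Theta''=8q\,\partial_q\Theta$. Differentiating the logarithm of the product in $q$, we obtain
$$
E:=T'+T^2=\frac{\Theta''}{\Theta}=\text{const}-16\sum_{m\ge1}\frac{q^m}{(1-q^m)^2}\cosh2m\xi\qquad(|\operatorname{Re}\xi|<h).
$$
Hence $E'(\xi_0)<0$. But $E'(\xi_0)=T''(\xi_0)+4T'(\xi_0)=(4-2\beta_q)T'(\xi_0)$, so
$$
\beta_q<2.\tag{14}
$$
For purely imaginary $\xi$, the same series gives $E(\xi)\ge E(0)\ge E(\xi_0)$. There $t=T(\xi)$ is purely imaginary, and so
$$
T'(\xi)-T'(\xi_0)=E(\xi)-E(\xi_0)+|t|^2+4\ge|t|^2+4.\tag{15}
$$

*Step 3: the potential.* For $t=T(\xi)\in\Omega$, define
$$
V=\log\Big|\frac{\Theta(\xi+\xi_0)}{\Theta(\xi-\xi_0)}\Big|+(2\beta_q-4)\operatorname{Re}\xi .
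$$
This is harmonic except at $t=2$, where $V=-\log|t-2|+O(1)$. It vanishes on $\operatorname{Re}\xi=0$. On $\operatorname{Re}\xi=h/2$, (13) shows that the logarithm equals $2\xi_0$, so $V=A_q$. We extend $V$ continuously by $0$ to $\{\operatorname{Re}t\le0\}\cup\{\infty\}$ and by $A_q$ to $J$.

To compute the gradient, we use the identity
$$
T(\xi+\xi_0)-T(\xi-\xi_0)+2\beta_q-4=\frac{2\beta_qT'(\xi)}{T'(\xi)-T'(\xi_0)} .
$$
Both sides are elliptic. Their only poles are simple ones at $\pm\xi_0$, with residues $\mp1$ by (3). Both sides equal $2\beta_q$ at $0$, so the identity follows. Writing $t=t_1+it_2$ and dividing by $T'(\xi)$, we obtain
$$
\Phi:=\partial_{t_1}V-i\,\partial_{t_2}V=\frac{2\beta_q}{T'(\xi)-T'(\xi_0)}.\tag{16}
$$

*Step 4: subharmonicity and the level.* On the top side of $\mathcal R$ we have $T'>0$, so $\Phi>0$ for $0<t<1$. Hence $A_q=\int_0^1\Phi\,dt>0$. The minimum principle then gives $V\ge0$, and so $V$ is subharmonic across the imaginary axis, including $t=\infty$.

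On the right bank of $J$ we have $T'(\xi_0)<T'<0$, and on the left bank $T'>0$. By (16), $\partial_{t_1}V$ is larger on the right bank than on the left. Thus $V$ is subharmonic across the interior of $J$. The two endpoints are removable because $V$ is continuous.

Since $\operatorname{Im}T'>0$ in $\mathcal R$, (16) gives $\partial_{t_2}V>0$ in the slit fourth quadrant. With symmetry under conjugation, this shows that $V\le A_q$ on the whole line $\operatorname{Re}t=1$.

Now put $w=t/(t-2)$. This sends $\{\operatorname{Re}t\le0\}\cup\{\infty\}$ to $D$, the line $\operatorname{Re}t=1$ to the unit circle with $w=1$ removed, and $t=2$ to infinity. Let $\Gamma$ be the image of $J$. As a function of $w$, $V$ is continuous and subharmonic on $\mathbb C$, and it satisfies (V1) and (V2) with level $A_q$.

*Step 5: the slope.* We have $s=-2/t$, so the complex gradient of $v$ is $\Phi t^2/2$. On the imaginary axis, (15) and (16) give
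$$
\nu\le\frac{\beta_q|t|^2}{|t|^2+4}\le\beta_q .
$$
As $s\to0$, we have $\xi\to0$ and $T'(\xi)\sim-t^2$. Thus $\Phi t^2/2\to-\beta_q$, which means that $\nu(0)=\beta_q$. This proves (V3), and Proposition S4 gives $\beta(0,A_q)=\beta_q$.

*Step 6: the range of levels.* The map $q\mapsto A_q$ is continuous. As $q\to0$, the function $T-\coth$ and its first two derivatives are $O(q)$ near $\frac12\log3$. Hence $\xi_0=\frac12\log3+O(q)$ and $\beta_q=2+O(q)$, so $A_q\to\log3$. As $q\to1$, (14) gives $0<A_q<2\xi_0<h\to0$.

Every $A\in(0,\log3)$ therefore equals $A_q$ for some $q$. Together with (14) and Proposition S4, this proves (b) and the remaining case of (c). ∎
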